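# A Short Privacy Proof for Distributed Top-1 Subgroup Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grosskreutz, Lemmen and Rüping gave a protocol that finds a best subgroup in horizontally partitioned data. Their main theorem says that semi-honest, non-colluding parties learn only the result, the number of records and the number of positive records. We give a simpler proof of this theorem. Like the original, it assumes that the components of the protocol (a secure sum, garbled circuits and a final test) are correct and private. Our simulator is the protocol itself, run on a made-up table of scores. One translation of the random masks matches this run with the real one, and no composition theorem is needed. We also show that implementing the final test as a plain comparison of residues can give wrong results for small moduli, while the theorem holds for that implementation if the modulus is large.

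## 1 Introduction

Several hospitals may want to know which group of patients responds unusually well to a treatment, although none of them may share its records. Grosskreutz, Lemmen and Rüping [6] designed a protocol for this kind of problem. Their Theorem 1 states that, in the semi-honest model without collusion, the protocol finds a subgroup of maximum quality and discloses only two further numbers: the size of the joint database and the size of its positive class.

Their proof splits the protocol into six groups of lines. For each group it explains how to imitate the messages, and then why the imitation cannot be detected. It appeals twice to a composition theorem. It also has to maintain that each new masked value is independent of everything its recipient has seen before.

We avoid this bookkeeping by means of one observation. The protocol reads the databases only through a table of integers, and it works equally well on tables that come from no database. A table consistent with one party's knowledge can be written down at once, and the simulator just runs the protocol on it. The difference between the true and the made-up table is absorbed by adding a fixed vector to the masks. Outside the cryptographic components, the party then sees the *same numbers* in both runs.

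The proof covers any number $S\ge 2$ of sites, every modulus allowed in [6], and both an outside helper and a helper who is one of the sites. As in [6], the components are assumed to be correct and private. For the final test this requires some care, because the sites hold residues rather than integers.

Section 2 discusses earlier work, and Section 3 fixes definitions and assumptions. Section 4 restates the protocol, and Section 5 contains the proof. Section 6 treats the plain comparison of residues, and Section 7 concludes.

## 2 Related Work

The protocol and the theorem are from [6]; see also the conference paper [7]. Apart from the argument of these authors, we know of no earlier proof of the theorem.

The closest work in method is that of Haagh et al. [8]. They express privacy as a comparison of two executions. Their Theorem 1 shows, for perfect privacy, that this yields a simulator if the functionality can be inverted efficiently: find consistent inputs for the other parties and run the protocol. Bellare, Hoang and Rogaway [2] use the same idea for garbling schemes. Applied directly to subgroup discovery, it would require constructing databases with a prescribed best subgroup and a prescribed quality. Passing to arbitrary score tables makes the inversion trivial.

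The other ingredients are also familiar. Giving a whole sum to one party and zeros to the others is common in proofs for secure aggregation, e.g. [10]. Matching two executions by a bijection of their random choices is the one-time pad argument, made systematic in relational program logics [1]. The last step of our proof is a standard hybrid argument. Our contribution is the choice of table and translation that lets these ideas handle the whole protocol at once.

One could instead work in a general composition framework, such as those of Goldreich [5] or Bogdanov et al. [3]. We use no composition result, and no result of [6].

## 3 Preliminaries

### 3.1 Secure Multi-Party Computation

Parties follow the protocol, do not collude, and communicate over private channels. The *view* of a party consists of its input, its random choices and the messages it receives. All sizes, including the number of candidate subgroups and the bit length of the modulus, are polynomial in a security parameter $\kappa$. Two distributions are *indistinguishable* if every polynomial-size circuit family has negligible advantage in telling them apart.

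**Definition 1** (cf. [5]). A protocol *privately computes* a deterministic functionality if two conditions hold. First, its outputs are correct except with negligible probability. Second, each party has a polynomial-time simulator that, given the party's input and output, produces a distribution indistinguishable from the party's view. We add "revealing only $\ell$" if the simulators are also given $\ell$.

We use the privacy of a subprotocol only through the following consequence.

> **(I)** If two tuples of inputs give a party the same input and the same output, then its two views are indistinguishable.

Indeed, both views are indistinguishable from the same simulation.

### 3.2 The Components

We make the assumptions on which the proof in [6] also rests.

**(A1) Garbling.** An efficient randomized algorithm turns a boolean circuit $C$ into a garbled circuit $G$ and two keys per input wire. Let $K_z$ be the keys selected by an input $z$. From $(G,K_z)$ one can efficiently compute $C(z)$, except with negligible probability. Moreover, $(G,K_z)$ can be simulated from $C$ and $C(z)$. Yao's construction has these properties if pseudorandom functions exist [2, 9].

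**(A2) Sum and test.** The initial sum of the record counts and the two-party test of Section 4.2 are computed by private subprotocols.

For the sum, the method of [4] suffices. Site 1 sends a uniform residue around the sites, each adds its count, and Site 1 removes the residue and announces the total. Site 1 receives only its own residue plus the total, and every other site receives only a uniform residue and the total. For the test, any private two-party protocol will do, for example Yao's [9].

### 3.3 Subgroup Discovery

Site $k$, for $1\le k\le S$, holds a multiset $\mathcal D_k$ of records labeled $+$ or $-$. Let $\mathcal D$ be the disjoint union, and put $N=|\mathcal D|\ge1$ and $P=|\mathcal D^+|$, where a superscript selects the records with that label. A *subgroup description* $s$ is a conjunction of attribute-value constraints, and $\mathcal D[s]$ consists of the records that satisfy it. Its Piatetsky-Shapiro quality is
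$$q(\mathcal D,s)=|\mathcal D^+[s]|-\tfrac PN\,|\mathcal D[s]|.$$

Let $s_1,\dots,s_R$ be the descriptions with at most $L$ constraints, in a fixed public order. The local and global *scores* are the integers
$$c_{k,i}=(N-P)\,|\mathcal D_k^+[s_i]|-P\,|\mathcal D_k^-[s_i]|,\qquad m_i=\sum_{k=1}^S c_{k,i}=N\,q(\mathcal D,s_i).$$
Each $m_i$ is a difference of two numbers in $[0,P(N-P)]$, so
$$|m_i|\le N^2/4. \tag{1}$$

## 4 The Protocol for Top-1 Subgroup Discovery

### 4.1 The Task

**Task 1.** Given $\mathcal D_1,\dots,\mathcal D_S$ and $L$, provide every site with a description of maximum quality among $s_1,\dots,s_R$, together with that quality.

Write $m^*=\max_i m_i$, and let $i^*$ be the first index attaining the maximum. The protocol returns $(s_{i^*},m^*/N)$.

### 4.2 Arithmetic and the Final Test

The modulus $M$ is a public power of two with $M>N^2$. Masks and masked values lie in $\mathbb Z_M$, which is how we read the range $[0,\dots,M]$ of [6]. Let $\langle z\rangle$ be the representative of $z$ in $[-M/2,M/2)$. By (1), this recovers a global score from its residue.

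Line 17 of the original protocol asks whether $m_i+r_i\ge r_i+m^*$, where $r_i$ is a mask. The left side is held by Site $S$ and the right side by Site 1. As $0\le m^*-m_i<M$, this inequality of integers holds exactly when the two sides are *equal modulo $M$*. The *test* is the functionality that takes the two residues and gives this bit to both sites. The proof in [6] likewise treats Line 17 as a subprotocol returning the correct bit.

### 4.3 The Protocol

The protocol uses a helper $T$. This is either one of the Sites $2,\dots,S-1$ or an outside party without data, which we number $T=S+1$. We keep the line numbers of [6] and index the entries of its two queues in order of insertion. To *draw* means to choose uniformly and independently from $\mathbb Z_M$.

**Protocol 1** (Grosskreutz, Lemmen and Rüping).

- **Lines 1–2.** The sites compute $N$ and $P$ by the secure sum and announce them.

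- **Lines 3–8.** For $i=1,\dots,R$, Site 1 announces $s_i$ and draws $u_i$. In turn, each Site $k$ adds its score to obtain
$$x_{k,i}=u_i+c_{1,i}+\dots+c_{k,i},$$
and sends this to Site $k+1$ if $k<S$.

- **Refresh** (footnote 2 of [6]). For each $i$, if $T<S$, Site 1 draws $e_i$ and sends it to Site $S$. Otherwise $e_i=0$. Site 1 stores $r_i=u_i+e_i$, and Site $S$ stores $y_i=x_{S,i}+e_i$.

- **Lines 9–14.** For $t=1,\dots,R-1$, put $(\alpha,\beta,v)=(2t-1,\,2t,\,R+t)$. Site 1 draws $r_v$, and Site $S$ obtains
$$y_v=r_v+\max\big(\langle y_\alpha-r_\alpha\rangle,\langle y_\beta-r_\beta\rangle\big)$$
by the following *circuit round*. Site 1 garbles a fixed circuit for this function of five arguments. It sends the garbled circuit and the keys for $r_\alpha,r_\beta,r_v$ to Site $S$, and both keys of every other input wire to $T$. Site $S$ sends $y_\alpha,y_\beta$ to $T$, receives the matching keys, and evaluates.

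- **Line 15.** With $\rho=2R-1$, Sites 1 and $S$ exchange $r_\rho$ and $y_\rho$ and obtain $m^*$ as $\langle y_\rho-r_\rho\rangle$.

- **Lines 16–18.** For $i=1,2,\dots$, Sites 1 and $S$ run the test on $r_i+m^*$ and $y_i$. At the first success they announce $(s_i,m^*/N)$ and stop.

The values drawn by Site 1 are the *masks*. The sum, the circuit rounds and the tests are the *calls*. There are at most $2R$ calls, and each uses fresh randomness of its own.

## 5 Analysis of the Protocol

**Theorem 1** ([6]). *Assume (A1) and (A2). For every $S\ge2$, every power of two $M>N^2$ and either kind of helper, Protocol 1 privately solves Task 1, revealing only $N$ and $P$, against semi-honest parties that do not collude.*

*Proof.* We may suppose that each call hands back its correct output, since this changes the execution only with negligible probability.

The protocol reads $\mathcal D_k$ only through the row $(|\mathcal D_k|,|\mathcal D_k^+|,c_{k,1},\dots,c_{k,R})$. We can therefore run it on any integer *table* of $S$ such rows whose counts add up to $N$ and $P$ and whose score totals $m_i$ satisfy (1). For such a table, put $m_{R+t}=\max(m_{2t-1},m_{2t})$. By induction,
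$$y_v=r_v+m_v\qquad(1\le v\le\rho). \tag{2}$$
Each round replaces two scores by their maximum, so $m_\rho=m^*$. Hence the tests first succeed at $i^*$, and the result is correct.

**The simulator.** Fix a party $j$. Its simulator knows $N,P,m^*,i^*$ and, if $j\le S$, row $j$ of the true table $c$. It forms a table $c'$ by keeping that row, setting the other rows to zero, and then adjusting one row other than row $j$ so that the column totals are $N$, $P$ and
$$m'_i=\begin{cases}m^*-1,& i<i^*,\\ m^*,& i^*\le i\le R.\end{cases}$$
It runs the protocol on $c'$ and outputs the view of $j$, with the party's database in place of its row.

Since $m_i\le m'_i\le m^*$, the new table satisfies (1). It has the same $m^*$ and $i^*$ as $c$. So the two runs have the same announcements, sequence of calls and test results. Primes will refer to the run on $c'$.

**Translating the masks.** Given masks $w$ for $c$, define masks $w'$ for $c'$ by
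$$u'_i=u_i+d_i,\qquad d_i=\sum_{k\le\min(j,S)}(c_{k,i}-c'_{k,i}).$$
If $j\notin\{S,T\}$, leave the other masks unchanged. If $j\in\{S,T\}$, put
$$e'_i=e_i+(m_i-m'_i)-d_i,\qquad r'_v=r_v+(m_v-m'_v)\quad(v>R).$$
For $j\ge S$ we have $d_i=m_i-m'_i$, so $e'=e$. In particular, $e'=0$ whenever there is no refresh. Thus $w\mapsto w'$ is a translation of the space of masks, and $w'$ is uniform if $w$ is.

Let the *log* of $j$ consist of the masks it draws, the messages it receives outside calls, and its inputs and outputs in calls. Here we count $(y_\alpha,y_\beta)$ as the output of $T$ in a circuit round. The runs $(c,w)$ and $(c',w')$ give $j$ the same log:

- If $j=1$, then $d=0$ and $w'=w$. So the masks, the $r_v$, the message $y_\rho=r_\rho+m^*$ and the test inputs $r_i+m^*$ agree.
- If $1<j\le S$, the incoming sums $x_{j-1,i}$ agree, by the choice of $d_i$ and because the tables share row $j$.
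- If $j\in\{S,T\}$, then $r'_v=r_v+m_v-m'_v$ for all $v$, so all $y_v$ agree by (2). Site $S$ also sees $e$ and $r_\rho=y_\rho-m^*$, and these agree too.

**The calls.** The sum and the tests are private by (A2). So is a circuit round: Site 1 receives nothing, $T$ receives only its output and keys generated without reference to any input, and Site $S$ receives a pair $(G,K_z)$ as in (A1). Hence (I) applies to every call.

Suppose a distinguisher separates the real view from the simulated one with advantage $\varepsilon$. By averaging, it has advantage at least $\varepsilon$ for some fixed pair $w,w'$. With the masks fixed, the inputs of all calls are fixed. Each of the two views then consists of the common log and at most $2R$ independent, efficiently samplable views of calls. Replace these one at a time by their primed versions. Some replacement is detected with advantage at least $\varepsilon/(2R)$. In that call, $j$ has the same input and output in both runs, so (I) shows that $\varepsilon$ is negligible. ∎

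An outside helper need not be told the result. Apart from public data, its log is then just $y_1,\dots,y_{\rho-1}$. The translation preserves these values for any table $c'$, so its simulator can set all scores to zero.

## 6 The Final Test as a Millionaires' Problem

Section 4.3 of [6] suggests a protocol for the millionaires' problem as the test. If it is applied directly to the stored residues, it does not always compute the bit that Line 17 asks for.

For example, let $L=1$ and take one attribute with values $a<b$. Take $N/2$ negative records with value $a$ and $N/2$ positive records with value $b$. In lexicographic order we have $m_1\le0$, while $m^*=N^2/4$ is attained only once. The residue $z=(r_1+m^*)\bmod M$ is uniform, and $y_1\ge z$ holds exactly when $z<m^*-m_1$. The smallest allowed modulus satisfies $M\le2N^2$, so the first test wrongly succeeds with probability at least $1/8$. If Site 1 leaves its sum unreduced, the test at $i^*$ instead fails with probability $m^*/M\ge1/8$.

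No proof can therefore cover this implementation for all $M>N^2$. A larger modulus removes the problem.

**Corollary 2.** *Let $M\ge2^\kappa N^2$. Then Theorem 1 remains true if the test is replaced by a private comparison of the integers $y_i$ and $r_i+m^*$, where residues are represented in $\{0,\dots,M-1\}$ and the second number may be reduced or not.*

*Proof.* Call the masks *good* if $N^2/4\le r_i<M-N^2/4$ for all $i\le R$. For good masks, (1) shows that neither $r_i+m_i$ nor $r_i+m^*$ wraps around, so every comparison returns the correct bit. Each $r_i$ is uniform and has at most $N^2$ excluded values. Hence $w$ and $w'$ are both good except with probability at most $2R\cdot2^{-\kappa}$. For such pairs the proof of Theorem 1 applies unchanged. ∎

## 7 Conclusions

Given correct and private components, the privacy of the protocol against a single semi-honest party comes down to two facts. The party's knowledge is consistent with an explicit table of scores, and a translation of the masks makes the runs on this table and on the true one agree in that party's log.

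The translation also explains the refresh step. A helper inside the chain sees both a masked partial sum and a masked total. These generally need different shifts, and the mask $e_i$ absorbs the difference.

## References

[1] G. Barthe, B. Grégoire, and S. Zanella Béguelin. Formal certification of code-based cryptographic proofs. In *POPL*, 2009.

[2] M. Bellare, V. T. Hoang, and P. Rogaway. Foundations of garbled circuits. In *ACM CCS*, 2012.

[3] D. Bogdanov, P. Laud, S. Laur, and P. Pullonen. From input private to universally composable secure multiparty computation primitives. In *IEEE CSF*, 2014.

[4] C. Clifton, M. Kantarcioglu, J. Vaidya, X. Lin, and M. Y. Zhu. Tools for privacy preserving distributed data mining. *SIGKDD Explorations*, 4(2), 2002.

[5] O. Goldreich. *Foundations of Cryptography*, volume 2. Cambridge University Press, 2004.

[6] H. Grosskreutz, B. Lemmen, and S. Rüping. Secure distributed subgroup discovery in horizontally partitioned data. *Transactions on Data Privacy*, 4:147–165, 2011.

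[7] H. Grosskreutz, B. Lemmen, and S. Rüping. Secure top-k subgroup discovery. In *Privacy and Security Issues in Data Mining and Machine Learning*. Springer, 2011.

[8] H. Haagh, A. Karbyshev, S. Oechsner, B. Spitters, and P.-Y. Strub. Computer-aided proofs for multiparty computation with active security. In *IEEE CSF*, 2018. arXiv:1806.07197.

[9] Y. Lindell and B. Pinkas. A proof of security of Yao's protocol for two-party computation. *Journal of Cryptology*, 22(2):161–188, 2009.

[10] Y. Zhou. NFSA: Non-forward secure aggregation with one server via two layer secret sharing. arXiv:2607.15052, 2026.
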